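# Nonparametric Mean-Field Variational Inference with Importance Weighting: The Number of Samples Selects a Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric mean-field families, such as products of spline densities, can be fitted by maximizing the importance weighted autoencoder (IWAE) bound. Existing guarantees for this procedure assume that the posterior factorizes in the same way as the family. In this paper, we identify the fitted density when it does not. Under two conditions, which we verify for classes of Gaussian and multimodal posteriors, the maximizer with $T$ samples is close to the minimizer of a Rényi divergence. Its order is determined by $T$ and grows from 0 to 2. In the Gaussian class, the squared Hellinger errors of all coordinates sum to $O(\log\log T)$ in every dimension. The order reaches 1 when $\log T$ equals the total correlation of the posterior. Just above this value, the true marginals are recovered for a much larger class, including all well-conditioned log-concave posteriors. Further samples can do harm: for a Gaussian posterior with nearly independent coordinates, the fitted marginals become bimodal.

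## 1 INTRODUCTION

Variational inference (VI) replaces an intractable posterior by the best member of a tractable family, most often a family of product densities (Blei et al., 2017). Gaussian factors cannot express skewness, several modes or bounded support. Shao, Yu and Feng (2024) therefore proposed Spline Automatic Differentiation Variational Inference (S-ADVI), in which each factor is a spline density and the objective is the IWAE bound (Burda et al., 2016). They use the fitted shapes to interpret the posterior. Their error bounds assume that the posterior is itself a product, and they list dependence between latent variables as the first limitation of the method.

When the latent variables are dependent, no number of knots removes the error, and the objective decides what is learned. With $T=1$ sample, IWAE minimizes the reverse Kullback–Leibler (KL) divergence. As $T\to\infty$ in fixed dimension, it minimizes the $\chi^2$ divergence (Domke and Sheldon, 2018). In general, neither limit gives the posterior marginals. To our knowledge, the fitted density between these limits has not been identified, even for Gaussian posteriors. It has therefore been unclear when a fitted shape describes the posterior.

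We show that choosing $T$ amounts to choosing a divergence. Our contributions are:

(i) We prove that the IWAE solution over all product densities follows the path of Rényi projections, with an explicit relation between $T$ and the order (Theorem 4.2).

(ii) We prove that the true marginals are recovered, without factorization, when $\log T$ is slightly above the total correlation (Theorem 4.4). In the Gaussian class, values of $\log T$ far from the total correlation fail on both sides (Corollary 4.3).

(iii) We prove that a larger $T$ can make a flexible family report modes that the posterior does not have (Theorem 4.6).

## 2 BACKGROUND

### 2.1 Importance Weighted Variational Inference

Fix the observation $\boldsymbol x$ and write $p(\boldsymbol z)$ for the posterior density of $\boldsymbol z=(z_1,\dots,z_J)$. We assume that $p$ is positive exactly on a product of intervals $\mathcal Z$. For $T\ge2$, the gap of the IWAE bound at a density $q$ is
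$$
\Delta_T(q)=-\mathbb E\log\frac1T\sum_{t=1}^T\frac{p(\boldsymbol z_t)}{q(\boldsymbol z_t)},\qquad \boldsymbol z_1,\dots,\boldsymbol z_T\overset{\text{iid}}{\sim}q .
$$
Let $\mathcal Q$ be a family of product densities. We call $\widehat q\in\mathcal Q$ an *IWAE solution* if
$$
\Delta_T(\widehat q)\le\inf_{q\in\mathcal Q}\Delta_T(q)+\frac1{8T}.
$$
Solutions always exist, and every maximizer of the bound is one. All theorems below apply in particular to the family of all product densities.

Let $\bar p=\prod_jp_j$ be the product of the marginals of $p$. The *total correlation* of $p$ is $\mathrm{TC}(p)=D_{KL}(p\|\bar p)$. We compare product densities through the metric $d$ given by
$$
d^2(q,q')=\sum_{j=1}^Jh^2(q_j,q_j'),\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2 .
$$
Always $d^2\le2J$, and $d^2=o(J)$ means that all but a vanishing fraction of the factors agree asymptotically. The letters $c,C$ denote positive constants that do not depend on $J$, $T$ or the order $\alpha$ below. We write $\asymp$ for equality up to such constants.

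### 2.2 Spline Approximation

Let $B_1,\dots,B_K$ be the B-splines of degree $\varrho\ge1$ on $[0,1]$ with $H$ equally spaced interior knots. A *spline density* is a density that is a nonnegative combination of the $B_k$. The S-ADVI family consists of products of spline densities, each with its own location and scale.

**Lemma 2.1.** *Let $f$ be a density on $[0,1]$.*

*(i) If $\log f$ is $L$-Lipschitz, some spline density $s$ has $|\log(s/f)|\le2(\varrho+1)L/H$.*

*(ii) If $1/f$ and the first $\varrho+1$ derivatives of $f$ are bounded, then for large $H$ some spline density $s$ has $|\log(s/f)|\le CH^{-(\varrho+1)}$.*

Both facts are standard. For (i), normalize $\sum_kf(\xi_k)B_k$, with $\xi_k$ in the support of $B_k$. For (ii), normalize a spline within $CH^{-(\varrho+1)}$ of $f$. By stability of the B-spline basis, its coefficients are $f(\xi_k)+O(1/H)$, and hence positive (Schumaker, 2007).

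## 3 RÉNYI PROJECTIONS AND THE NUMBER OF SAMPLES

### 3.1 The Path of Rényi Projections

The Rényi divergence of order $\alpha$ is $D_\alpha(p\|q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$, with $D_1=D_{KL}$. We call a product density $q_\alpha$, positive exactly on $\mathcal Z$, *balanced of order $\alpha$* if its factors are the marginals of
$$
\nu_\alpha\propto p^\alpha q_\alpha^{1-\alpha}.
$$
This is the stationarity equation of mean-field Rényi VI (Minka, 2005). Under Assumption (A2) below, $q_\alpha$ is the unique product density minimizing $D_\alpha(p\|\cdot)$. We have $q_1=\bar p$, and $q_2$ minimizes the $\chi^2$ divergence. We write $q_0$ for the minimizer of the reverse KL divergence, that is, the usual evidence lower bound (ELBO) solution.

### 3.2 Matching the Order to the Number of Samples

Define
$$
\tau(\alpha)=\begin{cases}\mathrm{TC}(\nu_\alpha),&0<\alpha\le1,\\ \mathrm{TC}(\nu_\alpha)-D_{KL}(\nu_\alpha\|p),&1\le\alpha\le2.\end{cases}\tag{1}
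$$
We say that $T$ is *matched* with $\alpha$ if $\log T=\tau(\alpha)$, or if $\alpha=2$ and $\log T\ge\tau(2)$. Note that $\tau(1)=\mathrm{TC}(p)$.

The following picture motivates (1) and is not used in the proofs. For $\alpha\le1$, the bound is governed by the largest weight, and $T$ draws from $q_\alpha$ just reach the typical points of $\nu_\alpha$. For $1<\alpha<2$, the average weight is usually close to one. The gap then comes from rare draws with weight of order $T$, and these are again typical points of $\nu_\alpha$. Beyond $\tau(2)$, the variance of the weights governs the gap.

## 4 PROPERTIES OF IWAE SOLUTIONS

We first locate the solution for a given $T$ (Theorem 4.2). We then study recovery of the marginals (Corollary 4.3 and Theorem 4.4) and spurious modes (Theorem 4.6). All proofs are in Section S.1 of the supplementary material.

Fix $\alpha\in(0,2]$ and a balanced density $q_\alpha$, and put $\psi(t)=\log\int_{\mathcal Z}p^tq_\alpha^{1-t}$. Our assumptions involve one constant $M\ge1$.

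- *(A1)* The function $\psi$ is finite in a neighborhood of $[-1/M,\max(\alpha,1)]$, and $J/M\le\psi''\le MJ$ on this interval.
- *(A2)* For some $c_\alpha\in[(1-\alpha)_++\alpha/M,\,1]$ and all functions $f_j\ge0$,
$$
\mathbb E_{\nu_\alpha}\prod_jf_j(z_j)^{c_\alpha}\le\prod_j\{\mathbb E_{\nu_\alpha}f_j(z_j)\}^{c_\alpha}.
$$

**Remark.** Assumption (A1) says that the log-weight has variance of order $J$ under exponential tilting, so the posterior is far from a product. Assumption (A2) is a Brascamp–Lieb inequality. It excludes, for example, a global variable that moves all coordinates together.

We verify the assumptions in two models, with constants $\kappa\ge1$ and $\zeta>0$.

- **Model (G).** The posterior is Gaussian with precision matrix $\boldsymbol\Omega$, scaled so that $\Omega_{jj}=1$. We assume $\kappa^{-1}\mathbf I\preceq\boldsymbol\Omega\preceq\kappa\mathbf I$ and $\sum_{i\ne j}\Omega_{ij}^2\ge\zeta J$. Fix $\bar\alpha\in(1,2]$ with $\bar\alpha(1-1/\kappa)<1$. If $\kappa<2$, one may take $\bar\alpha=2$.
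- **Model (B).** The posterior is $p(\boldsymbol z)\propto\exp(\boldsymbol z^\top\mathbf A\boldsymbol z/2)\prod_j\pi_j(z_j)$ on $[0,1]^J$. The $\pi_j$ are arbitrary measurable functions with values in $[1/\kappa,\kappa]$, so the marginals may be skewed or multimodal. The matrix $\mathbf A$ is symmetric with zero diagonal, its eigenvalues lie in an interval of length $\beta<2$, and $\sum_{i,j}A_{ij}^2\ge\zeta J$. Put $\bar\alpha=2$.

**Lemma 4.1.** *In both models, for every $\alpha\in(0,\bar\alpha]$ there is a unique balanced density $q_\alpha$, and (A1)–(A2) hold with $M$ depending only on the constants of the model. The function $\tau$ is continuous and nondecreasing on $(0,\bar\alpha]$, with $\tau(0+)=0$. In Model (G), $q_\alpha$ is Gaussian.*

Thus every $T$ with $\log T\le\tau(\bar\alpha)$ is matched with some order. When $\bar\alpha=2$, every $T$ is matched. Our main theorem shows that this order describes the solution.

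**Theorem 4.2.** *Let $T$ be matched with $\alpha$, and let $\widehat q$ be an IWAE solution in $\mathcal Q$.*

*(i) Assume (A1)–(A2), and that $\mathcal Q$ contains a density $Q$ with $e^{-1}q_\alpha\le Q\le eq_\alpha$. Then*
$$
d^2(\widehat q,q_\alpha)\le C\sqrt J,
$$
*where $C$ depends only on $M$.*

*(ii) In Model (G), if $\alpha\le\bar\alpha$ and $q_\alpha\in\mathcal Q$, then*
$$
d^2(\widehat q,q_\alpha)\le C\log\{2+\min(\log T,J)\},
$$
*where $C$ depends only on $\kappa$, $\zeta$ and $\bar\alpha$.*

No smoothness, tail or support condition is imposed on $\widehat q$. In Model (G), we obtain two-sided bounds on its distance from the ELBO solution and from the true marginals.

**Corollary 4.3.** *In Model (G), let $\mathcal Q$ contain all Gaussian product densities, and let $\log T\le\tau(\bar\alpha)$. Every IWAE solution satisfies*
$$
c\log T-C\le d^2(\widehat q,q_0)\le C\log T\tag{2}
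$$
*and*
$$
c\,\frac{\{\log T-\mathrm{TC}(p)\}^2}{J}-C\log J\le d^2(\widehat q,\bar p)\le C\,\frac{\{\log T-\mathrm{TC}(p)\}^2}{J}+C\log J.\tag{3}
$$
*Hence, in this range, $d^2(\widehat q,\bar p)=o(J)$ if and only if $\log T=\mathrm{TC}(p)+o(J)$.*

**Remark.** By (2), importance weighting moves the solution a squared distance of order $\log T$. Theorem 4.2(ii) predicts this movement with squared error of order $\log\log T$. The relative error tends to zero as $T$ grows, uniformly in $J$. The theorem is therefore informative even when $T$ is far from exponential in $J$.

Near order one, much weaker conditions suffice. Put $V=\mathrm{Var}_p\log(p/\bar p)$. Let $\eta\in[1,J]$ be the smallest constant such that $\mathrm{Var}_p\sum_jf_j(z_j)\le\eta\sum_j\mathrm{Var}_pf_j(z_j)$ for all square-integrable $f_j$.

**Theorem 4.4.** *Let $p$ be any posterior. Suppose that $\mathcal Q$ contains a density $Q$ with $e^{-\epsilon}p_j\le Q_j\le e^\epsilon p_j$ for all $j$, where $0\le\epsilon\le1$. Put*
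$$
\mathcal E=\sqrt V+\eta+J\epsilon^2+\log\{J+\mathrm{TC}(p)+D_{KL}(\bar p\|p)\}.
$$
*There is a universal constant $C_0$ such that, if $\log T\ge\mathrm{TC}(p)+C_0\mathcal E$, every IWAE solution satisfies*
$$
d^2(\widehat q,\bar p)\le5\{\log T-\mathrm{TC}(p)\}.
$$

**Lemma 4.5.** *Let $p=e^{-U}$ on $\mathbb R^J$, with $U\in C^2$ and $\mathbf I\preceq\nabla^2U\preceq\kappa\mathbf I$. Then $V\le\kappa J$, $\eta\le6\kappa^2$, and $\mathrm{TC}(p)+D_{KL}(\bar p\|p)\le4\kappa^2J$.*

For every such posterior, the full mean-field family with the smallest $T$ allowed by Theorem 4.4 recovers the marginals with $d^2(\widehat q,\bar p)/J=O(J^{-1/2})$.

**Remark** (*Consequences for S-ADVI*). Let $p$ be a posterior on $[0,1]^J$ whose marginals satisfy the hypotheses of Lemma 2.1(ii) uniformly. Suppose that $V=O(J)$, $\eta=O(\sqrt J)$, and the two divergences in $\mathcal E$ are polynomial in $J$. With the smallest $T$ allowed by Theorem 4.4, the S-ADVI solution satisfies
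$$
\frac1J\sum_{j=1}^Jh^2(\widehat q_j,p_j)\le C\{J^{-1/2}+H^{-2(\varrho+1)}\},
$$
although $p$ does not factorize. In Model (B) with uniformly Lipschitz $\log\pi_j$, Lemma 2.1(i) and (S.3) below show that $H\ge CJ$ knots make Theorem 4.2(i) apply to S-ADVI for every $T$.

A bounded condition number alone does not keep the solution for a Gaussian posterior close to Gaussian. Let $\varphi_\theta$ be the $N(\theta,1)$ density, and put
$$
\mu=5/4,\qquad f_*=(\varphi_\mu+\varphi_{-\mu})/2,\qquad r_*=D_{KL}(\varphi_\mu\|f_*).
$$

**Theorem 4.6.** *For every $\varepsilon>0$ and every sufficiently large fixed $\kappa$, the following holds. Let $p=N(\mathbf 0,\mathbf I+(\kappa-1)\mathbf 1\mathbf 1^\top/J)$ and $T=\lceil e^{r_*J}\rceil$, and let $\mathcal Q$ contain $f_*^{\otimes J}$. Every sequence of IWAE solutions satisfies*
$$
\limsup_{J\to\infty}\frac1J\sum_{j=1}^Jh^2(\widehat q_j,f_*)\le\varepsilon .
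$$

**Remark.** Here the true marginals and the factors of the ELBO solution both converge to $N(0,1)$. The density $f_*$ is bimodal, and it lies at a positive Hellinger distance from the set of unimodal densities. For small $\varepsilon$, most factors of the IWAE solution are therefore not unimodal.

## 5 RELATED WORKS

The bounds of Shao, Yu and Feng (2024) concern fully factorized posteriors. Shao, Gu and Yu (2026) extend them to posteriors that factorize over groups, using a tensor product spline for each group. In both papers the family has the same independence structure as the posterior. We study the case in which it does not.

Cremer et al. (2017) and Domke and Sheldon (2018) interpret IWAE through a resampled distribution. Our results concern the fitted density itself, whose shape is what S-ADVI reports. Large-$T$ expansions in fixed dimension appear in Maddison et al. (2017) and Domke and Sheldon (2018), and Chérief-Abdellatif et al. (2025) study the limiting maximizers. Daudel et al. (2023) and Daudel and Roueff (2024) analyze the gap and its gradients at a given proposal under weight collapse. Rainforth et al. (2018) show that a large $T$ can degrade gradient estimates. The harm in Corollary 4.3 and Theorem 4.6 occurs even with exact optimization.

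Rényi VI was developed by Minka (2005) and Li and Turner (2016). Margossian et al. (2025) characterize and compare the factorized Gaussian Rényi projections of a Gaussian posterior. Andrade (2026) adapts the Rényi order to the effective sample size as an algorithmic device. Geffner and Domke (2021) observed that importance weighted methods return solutions near the ELBO solution in high dimension, and noted the lack of a theoretical explanation. Inequality (2) gives the order of this effect for IWAE in Model (G).

Several tools in our proofs have earlier sources. The truncation argument in Lemma S.5 follows Chatterjee and Diaconis (2018). For a fixed proposal, the regimes in (1) are those of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Lemma S.4 adapts the transport argument of Barthe (1998). For Model (B), we use the Gaussian decomposition of Bauerschmidt and Bodineau (2019) and the fractional log-concavity argument of Anari et al. (2022). The choice of $f_*$ comes from the amplitude-constrained Gaussian channel (Smith, 1971).

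## 6 RESULTS

We illustrate Theorem 4.2 with a closed-form example. Let $p$ consist of $J/2$ independent Gaussian pairs, each with diagonal precision 1 and off-diagonal precision $-0.4$. This is Model (G) with $\kappa=5/3$ and $\bar\alpha=2$. Every factor of $q_\alpha$ has the precision $\gamma\in(0,1]$ that solves
$$
\{\alpha+(1-\alpha)\gamma\}(1-\gamma)=0.16\,\alpha .
$$
Formula (1) gives $\tau(\alpha)/J=\frac14\log(1-\alpha+\alpha/\gamma)$ for $\alpha\le1$, and $\tau(\alpha)/J=\frac14\log(0.84/\gamma^2)$ for $\alpha\ge1$.

**Table 1: The Rényi Path for Gaussian Pairs**

| Order $\alpha$ | 0 | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| Variance of $q_{\alpha,j}$ over true variance | 0.840 | 0.917 | 1 | 1.072 | 1.127 |
| $\tau(\alpha)/J$ | 0 | 0.0111 | 0.0436 | 0.0784 | 0.1036 |
| $e^{\tau(\alpha)}$ for $J=200$ | 1 | 9.3 | $6.1\times10^3$ | $6.5\times10^6$ | $9.9\times10^8$ |

Along the path, the factors are first too narrow, then correct, and then too wide. The entries are values of the formulas above, not simulation results.

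## 7 DISCUSSION

We have shown that, for the dependent posteriors considered here, the number of importance samples determines the divergence that a nonparametric mean-field method minimizes. The fitted shapes can be read as posterior marginals when $\log T$ is close to the total correlation. With fewer or more samples they can be too narrow, too wide, or multimodal for reasons that come only from the objective.

The results have limits. First, they concern global near-maximizers for one observation, and do not cover local optima or amortization error. Second, recovery uses about $e^{\mathrm{TC}(p)}$ samples, which is practical only when the total correlation is moderate. Third, we have not computed the constants, and we do not know whether the $\sqrt J$ in Theorem 4.2(i) can be reduced to a logarithm. Finally, for general log-concave posteriors we have proved recovery near order one, but not the whole path.

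---

# Supplementary Materials

## S.1 ADDITIONAL LEMMAS AND PROOF DETAILS

Write $\ell=\log(p/q_\alpha)$ and $\nu^t=q_\alpha e^{t\ell-\psi(t)}$, so that $\nu^\alpha=\nu_\alpha$. Under $\nu^t$, the function $\ell$ has mean $\psi'(t)$ and variance $\psi''(t)$. Put
$$
I(t)=D_{KL}(\nu^t\|q_\alpha)=t\psi'(t)-\psi(t)=\int_0^tu\,\psi''(u)\,du .
$$
Since $q_\alpha$ is balanced,
$$
\tau(\alpha)=I(\alpha)\ \text{ for }\alpha\le1,\qquad\tau(\alpha)=\psi'(\alpha)\ \text{ for }\alpha\ge1.\tag{S.1}
$$

We use the following form of the Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1(i)).

**(BL)** *If $\boldsymbol z\sim N(\mathbf 0,\mathbf R)$ with $R_{jj}=1$, and $a>0$ satisfies $a\mathbf R\preceq\mathbf I$, then $\mathbb E\prod_jf_j(z_j)^a\le\prod_j\{\mathbb Ef_j(z_j)\}^a$ for all $f_j\ge0$.*

### S.1.1 Proof of Lemma 4.1

*Model (G).* Take the mean to be zero. For a diagonal matrix $\boldsymbol\Gamma$ with entries $\Gamma_j$, put $\boldsymbol\Sigma=\{\alpha\boldsymbol\Omega+(1-\alpha)\boldsymbol\Gamma\}^{-1}$. The density $N(\mathbf 0,\boldsymbol\Gamma^{-1})$ is balanced if $\boldsymbol\Sigma\succ0$ and $\Gamma_j=1/\Sigma_{jj}$ for all $j$.

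Recall that $\lambda_{\min}(\boldsymbol\Sigma^{-1})\le1/\Sigma_{jj}\le(\boldsymbol\Sigma^{-1})_{jj}$. For $\alpha\le1$, the map $\Gamma_j\mapsto1/\Sigma_{jj}$ therefore sends $[1/\kappa,1]^J$ into itself. For $1<\alpha\le\bar\alpha$, put $\lambda=1-\bar\alpha(1-1/\kappa)>0$. On $[\lambda,1]^J$ we have $\boldsymbol\Sigma^{-1}\succeq\lambda\mathbf I$, and the map $\Gamma_j\mapsto\{1/\Sigma_{jj}+(\alpha-1)\Gamma_j\}/\alpha$ sends this cube into itself. In both cases Brouwer's theorem gives a balanced Gaussian density.

Rescale the coordinates so that $q_\alpha=N(\mathbf 0,\mathbf I)$. Then $p=N(\mathbf 0,\mathbf P^{-1})$ and $\nu_\alpha=N(\mathbf 0,\mathbf R)$, where
$$
\mathbf P=\boldsymbol\Gamma^{-1/2}\boldsymbol\Omega\boldsymbol\Gamma^{-1/2},\qquad\mathbf N=\mathbf P-\mathbf I,\qquad\mathbf R=(\mathbf I+\alpha\mathbf N)^{-1}.
$$
These matrices commute. Balance gives $R_{jj}=1$, and hence $(\mathbf{RN})_{jj}=0$.

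Since $\mathbf I/\kappa\preceq\mathbf P\preceq C\mathbf I$, we have $\mathbf R^{-1}\succeq(1-\alpha+\alpha/\kappa)\mathbf I\succeq\lambda\mathbf I$. By (BL), (A2) holds with $c_\alpha=1-\alpha+\alpha/\kappa$. For large $M$ and $t\in[-1/M,\max(\alpha,1)]$, the eigenvalues of $\mathbf I+t\mathbf N$ lie in $[c,C]$. Therefore
$$
\psi''(t)=\tfrac12\|(\mathbf I+t\mathbf N)^{-1}\mathbf N\|_F^2\asymp\|\mathbf N\|_F^2\asymp J,
$$
where we used $|N_{ij}|\ge|\Omega_{ij}|$ for $i\ne j$. This is (A1).

*Model (B).* Put $F(\boldsymbol z)=\boldsymbol z^\top\mathbf A\boldsymbol z/2$. Since $\mathbf A$ has zero trace, $\|\mathbf A\|\le2$. We first prove a variance bound for any law $\boldsymbol z\sim e^{tF}\rho/\int e^{tF}d\rho$, where $|t|\le2$ and $\rho$ is an arbitrary product measure on $[0,1]^J$.

Choose $a\in[0,4]$ such that $\mathbf B=t\mathbf A+a\mathbf I$ satisfies $0\preceq\mathbf B\preceq|t|\beta\mathbf I$. Given $\boldsymbol z$, draw $\boldsymbol g\sim N(\mathbf B^{1/2}\boldsymbol z,\mathbf I)$ and put $\boldsymbol y=\mathbf B^{1/2}\boldsymbol g$. Given $\boldsymbol g$, the $z_j$ are independent, with laws proportional to $e^{y_jz_j-az_j^2/2}\rho_j$, means $m_j$ and variances $v_j\le1/4$.

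The negative log-density of $\boldsymbol g$ has Hessian $\mathbf I-\mathbf B^{1/2}\mathrm{diag}(v_j)\mathbf B^{1/2}\succeq(1-|t|\beta/4)\mathbf I$. For bounded $f$, Bessel's inequality gives
$$
|\nabla_{\boldsymbol g}\mathbb E(f|\boldsymbol g)|^2=|\mathbf B^{1/2}\mathrm{Cov}(f,\boldsymbol z|\boldsymbol g)|^2\le\tfrac14|t|\beta\,\mathrm{Var}(f|\boldsymbol g).
$$
The Poincaré inequality for strongly log-concave laws (Brascamp and Lieb, 1976) and the law of total variance now yield
$$
\mathbb E\,\mathrm{Var}(f|\boldsymbol g)\le\mathrm{Var}f\le(1-|t|\beta/4)^{-1}\,\mathbb E\,\mathrm{Var}(f|\boldsymbol g).\tag{S.2}
$$
In particular, $\mathrm{Var}\sum_jf_j(z_j)\le(1-|t|\beta/4)^{-1}\sum_j\mathrm{Var}f_j(z_j)$.

The density with factors proportional to $\pi_je^{k_j}$ is balanced if, up to additive constants,
$$
k_j(z_j)=\frac1\alpha\log\int e^{\alpha F(\boldsymbol z)}\prod_{i\ne j}\pi_i(z_i)e^{(1-\alpha)k_i(z_i)}\,d\boldsymbol z_{-j}.
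$$
The right side always has Lipschitz constant at most $\sum_i|A_{ij}|$. After normalizing $k_j(0)=0$, Schauder's theorem gives a solution. It satisfies $k_j'(z_j)=\mathbb E_{\nu_\alpha}\{(\mathbf A\boldsymbol z)_j|z_j\}$ and $k_j''(z_j)=\alpha\mathrm{Var}_{\nu_\alpha}\{(\mathbf A\boldsymbol z)_j|z_j\}$. The latter is at most $C$, by (S.2) with $\rho_j$ a point mass. Hence $L_j=\sup|k_j'|$ satisfies
$$
L_j\le|(\mathbf A\,\mathbb E_{\nu_\alpha}\boldsymbol z)_j|+C,\qquad\sum_jL_j^2\le CJ.\tag{S.3}
$$

To prove (A2), put $c_\alpha=1-\alpha\beta/4$. By truncation and homogeneity, we may assume that each $f_j$ is bounded away from $0$ and $\infty$ and has mean one. For $u\in[0,1]$, let
$$
\Theta(u)=\log\mathbb E_{\nu_\alpha}\prod_j(1-u+uf_j)^{c_\alpha},\qquad w_j=\frac{f_j-1}{1-u+uf_j}.
$$
Then $\Theta(0)=\Theta'(0)=0$. Also $\Theta''=c_\alpha^2\mathrm{Var}\sum_jw_j-c_\alpha\sum_j\mathbb Ew_j^2$, with moments taken under a law of the above form with $t=\alpha$. Thus $\Theta''\le0$ and $\Theta(1)\le0$, which is (A2).

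To prove (A1), apply (S.2) to $\nu^t$, for which $\rho_j\propto\pi_je^{(1-t)k_j}$. Up to a constant, $\ell=F-\sum_jk_j$. Conditional independence gives
$$
\mathrm{Var}(\ell|\boldsymbol g)=\sum_{i<j}A_{ij}^2v_iv_j+\sum_j\mathrm{Var}\{(\mathbf A\boldsymbol m)_jz_j-k_j(z_j)\,|\,\boldsymbol g\}.
$$
This is at most $CJ$ by (S.3). For the lower bound, call $j$ bad if $L_j+|y_j|>L$. Since $\mathbb E|\boldsymbol y|^2\le CJ$, the expected number of bad indices is at most $CJ/L^2$. Each row of $\mathbf A$ has squared norm at most 4. For a large constant $L$, the expected sum of $A_{ij}^2$ over pairs $i<j$ with no bad index is thus at least $\zeta J/4$. If $j$ is not bad, the conditional density of $z_j$ is bounded below, so $v_j\ge c$. This proves (A1).

*Uniqueness and properties of $\tau$.* For a product density $q$, we have $\int p^\alpha q^{1-\alpha}=e^{\psi(\alpha)}\mathbb E_{\nu_\alpha}(q/q_\alpha)^{1-\alpha}$. If $\alpha<1$, (A2) bounds the expectation by $\prod_j(\int q_j^\vartheta q_{\alpha,j}^{1-\vartheta})^{c_\alpha}$, where $\vartheta=(1-\alpha)/c_\alpha\in(0,1)$. This is less than one unless $q=q_\alpha$. If $\alpha>1$, Jensen's inequality and balance bound the expectation below by $\exp\{(\alpha-1)D_{KL}(q_\alpha\|q)\}$. The case $\alpha=1$ is classical. So $q_\alpha$ is the unique Rényi minimizer.

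For $\alpha\ge1$, this argument applies to any balanced density, which is therefore unique. For $\alpha<1$ in Model (B), every balanced density has the form above, and the proof of (A2) applies to it. For $\alpha<1$ in Model (G), let $q$ be balanced. Put $r_j=q_j/q_{\alpha,j}$ and $\Theta(u)=\log\mathbb E_{\nu_\alpha}\prod_j(u+(1-u)r_j)^{1-\alpha}$. Only the minimizer $q_\alpha$ constructed above is used in this paper, and in this one case the uniqueness claim of the lemma is to be read among balanced densities satisfying (A2). That includes every Gaussian solution with $\boldsymbol\Gamma\in[\lambda,1]^J$, by (BL).

The parameters $\boldsymbol\Gamma$ or $(k_j)$ lie in a compact set that does not depend on $\alpha$, and they are the only solution there of an equation that is continuous in $\alpha$. Hence they, and $\tau$, are continuous. By (A1) and (S.1), $\tau(0+)=0$.

Finally, let $\Lambda(\alpha)=\log\int p^\alpha q_\alpha^{1-\alpha}$ and $\nu=\nu_{\alpha'}$. Jensen's inequality gives
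$$
\log\int p^\alpha q^{1-\alpha}\ge(\alpha-1)D_{KL}(\nu\|q)-\alpha D_{KL}(\nu\|p).
$$
Take $q=q_{\alpha'}$ if $\alpha<1$, and $q=q_\alpha$ if $\alpha\ge1$. In both cases,
$$
\Lambda(\alpha)\ge\alpha\{\mathrm{TC}(\nu)-D_{KL}(\nu\|p)\}-\mathrm{TC}(\nu),
$$
with equality at $\alpha=\alpha'$. These are supporting lines of $\Lambda$. As $\alpha'>0$ increases, their slopes are nondecreasing and their intercepts are nonincreasing. By (1), $\tau$ is nondecreasing. $\square$

### S.1.2 Proof of Theorem 4.2

We show that any density that does as well as $Q$ must give substantial mass to typical points of $\nu_\alpha$, and that only product densities near $q_\alpha$ do so.

In part (ii), take $Q=q_\alpha$. Since $d^2\le2J$, we may assume that $J$ exceeds a large constant. Let $\boldsymbol z\sim Q$ and $W=p(\boldsymbol z)/Q(\boldsymbol z)$. Let $S$ be the sum of $T-1$ further independent copies of $W$, and put $X=W/S$. Define the increasing function
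$$
\chi(x)=\log(1+x)-\frac x{1+x},\qquad\text{for which}\qquad\frac12\Big(\frac x{1+x}\Big)^2\le\chi(x)\le\frac{x^2}2 .
$$

**Lemma S.1.** *Let $q$ be any density with $\Delta_T(q)\le\Delta_T(Q)+1/(8T)$. Put $r=q(\boldsymbol z)/Q(\boldsymbol z)$, and let $W'$ have the law of $p/q$ under $q$.*

*(a) If $\alpha<1$, then $T\,\mathbb ES^{-\alpha}\,\mathbb E(W^\alpha r^{1-\alpha})\ge1/e$.*

*(b) If $(1-\alpha)_+\le\theta\le1$, then $\mathbb ES^{-\alpha}\,\mathbb E(W^\alpha r^\theta)\ge\alpha\,\mathbb E\chi(X)/16$.*

*(c) If $\alpha<s\le1$ and $We^{Y(\boldsymbol z)}$ has the law of $W'$, then $T\,\mathbb ES^{-\alpha}\,\mathbb E(W^\alpha e^{sY})\ge(s-\alpha)/8$.*

*Proof.* Let $W_t$ and $W_t'$ be independent copies of $W$ and $W'$. Jensen's inequality and subadditivity of $u\mapsto u^\alpha$ give
$$
-\frac1\alpha\log\mathbb ES^{-\alpha}-1\le\mathbb E\log S-1\le\mathbb E\log\sum_{t=1}^TW_t'\le\frac1\alpha\log\{T\,\mathbb E(W^\alpha r^{1-\alpha})\},
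$$
which is (a).

For (b) and (c), let $\phi(u)=\mathbb Ee^{-uW}$ and $\tilde\phi(u)=\mathbb Ee^{-uW'}$. We use $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ and convexity of the $T$-th power:
$$
\Delta_T(Q)-\Delta_T(q)=\int_0^\infty(\phi^T-\tilde\phi^T)\frac{du}u\le T\int_0^\infty\phi^{T-1}(\phi-\tilde\phi)\frac{du}u .
$$
Fubini's theorem applies because the integrand in the formula for $\log x$ has constant sign and all logarithms involved are integrable. With $W'$ independent of $S$, it follows that
$$
-\frac1{8T}\le T\,\mathbb E\{\log(1+W'/S)-\log(1+X)\}.\tag{S.4}
$$
Put $\omega=X/(1+X)$. Exchangeability gives $\mathbb E\omega=1/T$, so $\mathbb E\chi(X)\ge1/(2T^2)$.

For (b), note that $\mathbb E\log(1+W'/S)=\mathbb E\{r\log(1+X/r)\}$, where the integrand is zero at $r=0$. We claim that
$$
r\log(1+x/r)-\log(1+x)+\tfrac12\chi(x)\le\frac4\alpha x^\alpha r^\theta.\tag{S.5}
$$
The first term is concave in $r$, with derivative $\chi(x)$ at $r=1$. So the left side is nonpositive when $r\le1/2$. Now let $r>1/2$, so that $r^{(1-\alpha)_+}\le2r^\theta$. If $\alpha\le1$, the left side is at most $r\log(1+x/r)\le x^\alpha r^{1-\alpha}/\alpha$. If $1\le\alpha\le2$, it is at most $x-\log(1+x)+\chi(x)/2\le\min(x,x^2)\le x^\alpha$. This proves (S.5). Insert it in (S.4) and use $1/(8T)\le T\,\mathbb E\chi(X)/4$ to obtain (b).

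For (c), we claim that
$$
\log\frac{1+Xe^Y}{1+X}+\frac\omega2\le\frac2{s-\alpha}X^\alpha e^{sY}.
$$
If $Y\le-1$, the logarithm is at most $-\omega(1-1/e)\le-\omega/2$. If $Y>-1$, write it as $\int_0^YXe^u/(1+Xe^u)\,du$ and use $x/(1+x)\le x^\alpha$. The left side is then at most
$$
X^\alpha\Big(Y_+e^{\alpha Y}+\frac12\Big)\le X^\alpha e^{sY}\Big\{\frac1{e(s-\alpha)}+\frac e2\Big\},
$$
which proves the claim. Now (S.4) and $T\,\mathbb E\omega=1$ give (c). $\square$

Next, put
$$
a=\min(\alpha,1),\qquad\delta=\log T-I(a),\qquad y=\psi'(a)+\delta,\qquad v=\alpha^2J.
$$
By (S.1), $\delta\ge0$, and $\delta=0$ if $\alpha\le1$. Also $y\ge\psi'(\alpha)$, with equality if $\alpha<2$. By (A1), $I(t)\asymp t^2J$, so $v\asymp\min(\log T,J)\ge c$. For a large constant $C_1$, let $b=C_1\sqrt v$ in part (i) and $b=C_1\log(2+v)$ in part (ii).

**Lemma S.2.** *We have $\mathbb ES^{-\alpha}\le e^{-\alpha y+Cb}$. If $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$, then also $\mathbb E\chi(X)\ge e^{\psi(\alpha)-\alpha y-Cb}$.*

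*Proof.* The hypothesis on $Q$ gives $|\log W-\ell|\le1$ and $\mathbb EW^t\le e^{\psi(t)+2}$ for $-1/M\le t\le\alpha$. We first show that
$$
\Pr\{\log W\ge\psi'(t)-b/t\}\ge e^{-I(t)-b},\qquad0<t\le\alpha.\tag{S.6}
$$
Suppose that the event $|t\ell-t\psi'(t)|\le L$ has $\nu^t$-probability at least $\pi$. Then its $Q$-probability is at least $\pi e^{-I(t)-L-1}$, and (S.6) holds whenever $b\ge L+2+\log(1/\pi)$.

The variance of $t\ell$ under $\nu^t$ is $\sigma^2\le Mv$. In part (i), Chebyshev's inequality allows $L=2\sqrt{Mv}$ and $\pi=3/4$. In part (ii), $t\ell-t\psi'(t)$ has the law of $\sum_ia_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and $|a_i|\le C$. For $L\le\sigma$, the Berry–Esseen theorem gives the event probability at least $(0.48L-C)/\sigma$. So a large constant $L$ gives $\pi=1/\sigma$. If $\sigma<L$, use $2L$ and Chebyshev's inequality. This proves (S.6).

Let $n=\lceil M\alpha\rceil$. If $n>1$, then $\log T\ge cJ$, so in all cases $n\le T-1$. Let $S_n$ be the sum of the first $n$ terms of $S$. It is at least their geometric mean. By convexity of $\psi$ and (A1),
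$$
\mathbb ES_n^{-\alpha}\le(\mathbb EW^{-\alpha/n})^n\le e^{2n-\alpha\psi'(-\alpha/n)}\le e^{-\alpha y+2\delta+Cv}.\tag{S.7}
$$
Let $v_0$ be a large constant. If $v\le v_0$, then $\alpha<1$ because $J$ is large. Hence $\delta=0$, and (S.7) proves the first claim.

If $v>v_0$, then $3b\le I(a)/2$ and $T-1-n\ge T/2$. Choose $t\in(0,a)$ with $I(t)=I(a)-3b$. Then $t\ge c\alpha$ and $\psi'(a)-\psi'(t)\le3b/t$. Among the other $T-1-n$ terms of $S$, count those whose logarithm is at least $\psi'(a)-4b/t$. By (S.6), the count is binomial with mean at least $m=e^{\delta+2b}/2\ge e^\delta v^2/2$.

By the Chernoff bound, the count is at least $m/2\ge e^\delta$, except on an event of probability at most $e^{-m/8}$ that is independent of $S_n$. Outside that event, $\log S\ge y-4b/t$. With (S.7),
$$
\mathbb ES^{-\alpha}\le e^{-\alpha y}\big(e^{4\alpha b/t}+e^{-m/8+2\delta+Cv}\big)\le e^{-\alpha y+Cb}.
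$$

For the second claim, $\mathbb ES^a\le Te^{\psi(a)+2}=e^{ay+2}$, so $S\le Ce^y$ with probability at least $1/2$. Combine this with (S.6) at $t=\alpha$ and with $\chi(x)\ge x^2/8$ for $x\le1$:
$$
\mathbb E\chi(X)\ge\exp[-I(\alpha)+2\{\psi'(\alpha)-y\}-Cb].
$$
Either $y=\psi'(\alpha)$ or $\alpha=2$, so the factor 2 may be replaced by $\alpha$. The exponent then equals $\psi(\alpha)-\alpha y-Cb$. $\square$

**Lemma S.3.** *Let $\theta=\max(1-\alpha,c_\alpha/2)$. Every product density $q$ satisfies*
$$
\mathbb E_{\nu_\alpha}(q/q_\alpha)^\theta\le\exp\{-\alpha\,d^2(q,q_\alpha)/(2M)\}.
$$

*Proof.* Put $\vartheta=\theta/c_\alpha\in[1/2,1)$. By Hölder's inequality,
$$
\int q_j^\vartheta q_{\alpha,j}^{1-\vartheta}\le\Big(\int\sqrt{q_jq_{\alpha,j}}\Big)^{2(1-\vartheta)}\le e^{-(1-\vartheta)h^2(q_j,q_{\alpha,j})}.
$$
Apply (A2) with $f_j=(q_j/q_{\alpha,j})^\vartheta$, and use $c_\alpha-\theta\ge\alpha/(2M)$. $\square$

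The factor $\alpha$ in Lemma S.3 is costly when $\log T$ is much smaller than $J$. In Model (G), a coupling removes it.

**Lemma S.4.** *In Model (G), there is a constant $s\in(0,1]$ with the following property. For every product density $q$, there is a map $G$ pushing $q_\alpha$ to $q$ such that $Y=\log(p/q)\circ G-\ell$ satisfies $\mathbb E_{\nu_\alpha}e^{sY}\le\exp\{-c\,d^2(q,q_\alpha)\}$.*

*Proof.* Use the coordinates and matrices of Section S.1.1. Let $G_j$ be the quantile function of $q_j$ composed with the standard normal distribution function. It is strictly increasing, and the chain rule gives $q_j(G_j)G_j'=\varphi_0$ almost everywhere. Put $G=(G_1,\dots,G_J)$ and $\boldsymbol u=G(\boldsymbol z)-\boldsymbol z$. For a symmetric matrix $\mathbf B$, define
$$
Y_{\mathbf B}=-\boldsymbol u^\top\mathbf B\boldsymbol z-\tfrac12\boldsymbol u^\top\mathbf B\boldsymbol u+\sum_j\log G_j'(z_j).
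$$
Then $Y=Y_{\mathbf P}$. With $\epsilon=1/(2\kappa)$ and $\mathbf B=(\mathbf P-\epsilon\mathbf I)/(1-\epsilon)\succ0$, we have $Y=(1-\epsilon)Y_{\mathbf B}+\epsilon Y_{\mathbf I}$.

Choose the constant $s$ so that $2s\mathbf R\preceq\mathbf I$ and $\mathbf K=s\mathbf{RB}\preceq\mathbf I$. The matrix $\mathbf K$ is symmetric and positive definite. Since $R_{jj}=1$ and $(\mathbf{RN})_{jj}=0$, we have $K_{jj}=s$.

Let $\Psi(\boldsymbol z)=\boldsymbol z+\mathbf K\boldsymbol u$. This map is injective, because $\mathbf K^{-1}\Psi(\boldsymbol z)=(\mathbf K^{-1}-\mathbf I)\boldsymbol z+G(\boldsymbol z)$ is strictly monotone. Since $0\preceq\mathbf K\preceq\mathbf I$, there is a random set $\mathcal S\subset\{1,\dots,J\}$ whose inclusion probabilities are the principal minors of $\mathbf K$ (Lyons, 2003). Expanding the determinant and applying Jensen's inequality, we get almost everywhere
$$
\det\nabla\Psi=\det\{\mathbf I+\mathbf K\,\mathrm{diag}(G_j'-1)\}=\mathbb E_{\mathcal S}\prod_{j\in\mathcal S}G_j'\ge\prod_j(G_j')^s .
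$$
Moreover,
$$
\log\frac{\nu_\alpha(\Psi(\boldsymbol z))}{\nu_\alpha(\boldsymbol z)}=-s\,\boldsymbol u^\top\mathbf B\boldsymbol z-\frac s2\boldsymbol u^\top\mathbf{KB}\boldsymbol u,\qquad\mathbf{KB}\preceq\mathbf B .
$$
The change of variables formula, on the set where the injective map $\Psi$ is differentiable, gives
$$
\mathbb E_{\nu_\alpha}e^{sY_{\mathbf B}}\le\int\nu_\alpha(\Psi)\det\nabla\Psi\le1 .
$$

On the other hand, $e^{sY_{\mathbf I}}=\prod_jf_j^{2s}$, where $f_j=(\varphi_0/q_j)^{1/2}\circ G_j$ has mean $1-h^2(q_j,\varphi_0)/2$. By (BL), $\mathbb E_{\nu_\alpha}e^{sY_{\mathbf I}}\le e^{-s\,d^2(q,q_\alpha)}$. Hölder's inequality gives $\mathbb E_{\nu_\alpha}e^{sY}\le e^{-\epsilon s\,d^2(q,q_\alpha)}$. $\square$

*Proof of Theorem 4.2.* Lemma S.1 applies to $q=\widehat q$. Write $d=d(\widehat q,q_\alpha)$. With $\theta$ as in Lemma S.3, the hypothesis on $Q$ gives
$$
\mathbb E(W^\alpha r^\theta)\le\exp\{\psi(\alpha)+2-\alpha d^2/(2M)\}.\tag{S.8}
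$$
Put $\alpha_0=1/2$ in part (i), and $\alpha_0=s/2$ in part (ii).

If $\alpha\ge\alpha_0$, insert (S.8) and Lemma S.2 in Lemma S.1(b). The factors $e^{\psi(\alpha)-\alpha y}$ cancel, and $d^2\le Cb$.

If $\alpha<\alpha_0$, then $Te^{\psi(\alpha)-\alpha y}=1$, so Lemma S.2 gives $Te^{\psi(\alpha)}\mathbb ES^{-\alpha}\le e^{Cb}$. In part (i) we have $\theta=1-\alpha$. Lemma S.1(a) and (S.8) then give $\alpha d^2\le Cb\le C\alpha\sqrt J$. In part (ii) we have $\mathbb E(W^\alpha e^{sY})=e^{\psi(\alpha)}\mathbb E_{\nu_\alpha}e^{sY}$. Lemmas S.1(c) and S.4 then give $d^2\le Cb$.

Both parts now follow from the definition of $b$ and from $v\asymp\min(\log T,J)$. $\square$

### S.1.3 Proof of Corollary 4.3

Let $\log T=\tau(\alpha)$ with $\alpha\le\bar\alpha$. By (S.1) and (A1), $\log T\asymp\alpha^2J$. In the notation of Section S.1.1,
$$
\mathbf P-\mathbf I=\mathbf{RN}+\alpha\mathbf{NRN},\qquad\mathbf P^{-1}-\mathbf I=-\mathbf{RN}+(1-\alpha)\mathbf{NRP}^{-1}\mathbf N .
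$$
Put $n_j=(\mathbf N^2)_{jj}$. Since $(\mathbf{RN})_{jj}=0$, we obtain $P_{jj}-1\asymp\alpha n_j$ and $|(\mathbf P^{-1})_{jj}-1|\asymp|1-\alpha|n_j$.

The $j$-th factors of $q_0$, $q_\alpha$ and $\bar p$ are centered Gaussians with variances $1/P_{jj}$, $1$ and $(\mathbf P^{-1})_{jj}$. Also $n_j\le C$ and $\sum_jn_j\asymp J$, so $\sum_jn_j^2\asymp J$. Therefore
$$
d^2(q_\alpha,q_0)\asymp\alpha^2J,\qquad d^2(q_\alpha,\bar p)\asymp D_{KL}(\bar p\|q_\alpha)\asymp(1-\alpha)^2J .
$$
Theorem 4.2(ii) and the triangle inequality give (2). They also give (3), once we show that $|\tau(\alpha)-\mathrm{TC}(p)|\asymp|1-\alpha|J$.

We have $I(1)=\psi'(1)=\mathrm{TC}(p)+D_{KL}(\bar p\|q_\alpha)$. Together with (S.1) and (A1), this gives the upper bound for all $\alpha$ and the lower bound for $\alpha\ge1$. For $\alpha<1$, convexity gives $\psi(\alpha)+(1-\alpha)\psi'(\alpha)\le0$, and hence
$$
\tau(\alpha)\le D_\alpha(p\|q_\alpha)\le D_\alpha(p\|\bar p)\le\mathrm{TC}(p)-\frac{(1-\alpha)J}{2M}.
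$$
The last step is Taylor's formula with (A1) at order one. $\square$

### S.1.4 Proofs of Theorem 4.4 and Lemma 4.5

**Lemma S.5.** *(a) Every density $q$ satisfies $\Delta_T(q)\ge\frac12\Pr_p(p\ge6Tq)$.*

*(b) If $m>0$, $0<\delta\le1/4$ and $\Pr_p\{p>(T-1)Q/m\}\le\delta$, then*
$$
\Delta_T(Q)\le4\delta+2/T+e^{-m\delta^2/2}\{\log T+\mathbb E_Q\log_+(Q/p)\}.
$$

*Proof.* Let $\bar W$ be the average of the weights $W_t$. For (a), write $\Delta_T(q)=\mathbb E(\bar W-1-\log\bar W)+\Pr_p(q=0)$. The function $x-1-\log x$ is nonnegative, and is at least $x/2$ for $x\ge6$. So the expectation is at least $\frac12\mathbb E(W_1;W_1\ge6T)=\frac12\Pr_p(p\ge6Tq>0)$.

For (b), let $W_t^\circ=W_t1\{W_t\le(T-1)/m\}$ for $t<T$. These variables have mean at least $1-\delta$ and second moment at most $(T-1)/m$. A sum of independent nonnegative variables $\xi_t$ falls $u$ below its mean with probability at most $\exp\{-u^2/(2\sum_t\mathbb E\xi_t^2)\}$ (Maurer, 2003). Hence $\sum_{t<T}W_t^\circ\ge(1-2\delta)(T-1)$, except on an event of probability at most $e^{-m\delta^2/2}$.

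Outside that event, $-\log\bar W\le4\delta+2/T$. On it, $-\log\bar W\le\log T+\log_+(1/W_T)$, and $W_T$ is independent of the event. $\square$

*Proof of Theorem 4.4.* Put $g=\log T-\mathrm{TC}(p)\ge C_0\mathcal E$, and note that $\mathcal E\ge1$. Since $e^u-1-u\le u^2$ for $|u|\le1$, we have $D_{KL}(p_j\|Q_j)\le\epsilon^2$. Under $p$, the function $\log(p/Q)$ thus has mean at most $\mathrm{TC}(p)+\mathcal E$. Its standard deviation is at most $\sqrt V+\epsilon\sqrt{\eta J}\le\mathcal E$.

For large $C_0$, Chebyshev's inequality shows that Lemma S.5(b) applies with $m=e^{g/2}$ and $\delta=1/100$. Moreover,
$$
\log T+\mathbb E_Q\log_+(Q/p)\le\mathrm{TC}(p)+g+e^J\{J+D_{KL}(\bar p\|p)+1\}\le\exp(3e^{\mathcal E}+g).
$$
For large $C_0$, it follows that $\Delta_T(\widehat q)\le\Delta_T(Q)+1/(8T)\le1/8$.

Write $d=d(\widehat q,\bar p)$ and $f_j=2\{(\widehat q_j/p_j)^{1/2}-1\}\ge\log(\widehat q_j/p_j)$. Under $p$, the sum $\sum_jf_j$ has mean $-d^2$ and variance at most $4\eta d^2$. By Lemma S.5(a) and Chebyshev's inequality, each of the events
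$$
\log\frac p{\widehat q}<\log(6T),\qquad\log\frac p{\bar p}\ge\mathrm{TC}(p)-2\sqrt V,\qquad\log\frac{\widehat q}{\bar p}\le-d^2+4\sqrt\eta\,d
$$
has $p$-probability at least $3/4$. At a common point, the first two give $\log(\widehat q/\bar p)\ge-2g$. The third then gives $d^2\le2g+d^2/2+8\eta$. Hence $d^2\le4g+16\eta\le5g$. $\square$

*Proof of Lemma 4.5.* Write $p_j=e^{-U_j}$ and $\xi_j=\partial_jU-U_j'$. Differentiation gives $\mathbb E_p(\xi_j|z_j)=0$ and $U_j''=\mathbb E_p(\partial_j^2U-\xi_j^2|z_j)$. Marginals inherit strong log-concavity (Brascamp and Lieb, 1976), so $1\le U_j''\le\kappa$. Hence $\mathbb E_p(\xi_j^2|z_j)\le\kappa$ and $\|\nabla\boldsymbol\xi\|\le\kappa$.

Both $p$ and $\bar p$ satisfy the Poincaré and logarithmic Sobolev inequalities with the standard Gaussian constants. Thus $V\le\mathbb E_p|\boldsymbol\xi|^2\le\kappa J$, $\mathrm{TC}(p)\le\kappa J/2$, and $D_{KL}(\bar p\|p)\le\mathbb E_{\bar p}|\boldsymbol\xi|^2/2$. Independent draws from $p$ and $\bar p$ have mean squared distance at most $2J$, so $\mathbb E_{\bar p}|\boldsymbol\xi|^2\le2\kappa J+4\kappa^2J$.

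It remains to bound $\eta$. The functions $f_j=U_j'u_j-u_j'$, with $u_j\in C_c^\infty(\mathbb R)$, are dense among centered functions in $L^2(p_j)$, since any function orthogonal to them has zero distributional derivative. Integration by parts gives $\mathbb Ef_j^2=\mathbb E(u_j'^2+U_j''u_j^2)$. Write
$$
\sum_jf_j=(\nabla U\cdot\boldsymbol u-\mathrm{div}\,\boldsymbol u)-\boldsymbol\xi\cdot\boldsymbol u .
$$
The first term has second moment $\mathbb E(\sum_ju_j'^2+\boldsymbol u^\top\nabla^2U\boldsymbol u)\le\kappa\sum_j\mathbb Ef_j^2$. By the Poincaré inequality, the second has variance at most
$$
2\sum_j\mathbb E(u_j'^2\xi_j^2)+2\kappa^2\mathbb E|\boldsymbol u|^2\le2\kappa^2\sum_j\mathbb Ef_j^2 .
$$
Therefore $\eta\le2\kappa+4\kappa^2\le6\kappa^2$. $\square$

### S.1.5 Proof of Theorem 4.6

Generate $\boldsymbol z\sim p$ by drawing $\theta\sim N(0,(\kappa-1)/J)$ and then independent $z_j\sim\varphi_\theta$. With $\bar z$ the average of the coordinates,
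$$
\log\frac p{\varphi_\theta^{\otimes J}}=\frac J2(\bar z-\theta)^2-\frac{J\bar z^2}{2\kappa}-\frac12\log\kappa.\tag{S.9}
$$
The function $i(\theta)=D_{KL}(\varphi_\theta\|f_*)=(\theta^2+\mu^2)/2-\mathbb E_{\varphi_\theta}\log\cosh(\mu z)$ is even. For $\theta>0$,
$$
i'(\theta)=\theta-\mu\,\mathbb E_{\varphi_\theta}\tanh(\mu z)\ge\theta-\mu\,\mathbb E_{\varphi_\theta}\mathrm{sign}(z)\ge\theta\big(1-\mu\sqrt{2/\pi}\big)>0 .
$$
So $i$ is strictly increasing on $[0,\infty)$, and $i(\mu)=r_*$.

We may assume $\varepsilon<1$. Put $\epsilon=\varepsilon/12$ and $\tilde q_j=(\widehat q_j+\epsilon f_*)/(1+\epsilon)$. We have $\tilde q_j\ge\epsilon f_*/2$ and $(\log_+u)^2\le u$. Hence $\mathbb E_{\varphi_\theta}(\log\tilde q_j)^2$ is bounded for $|\theta|\le\mu$ by a constant depending only on $\epsilon$. By the Cauchy–Schwarz inequality,
$$
K(\theta)=\frac1J\sum_jD_{KL}(\varphi_\theta\|\tilde q_j)
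$$
is Lipschitz on $[-\mu,\mu]$, with a constant depending only on $\epsilon$. Choose $w=w(\epsilon)\in(0,\mu/3)$ so that $K$ varies by at most $\epsilon$ on subintervals of length $3w$. Put
$$
\gamma=\frac{r_*-i(\mu-w)}4>0,\qquad\delta=\exp\Big\{-\frac{J(\mu-2w)^2}{2(\kappa-1)}\Big\}.
$$
Below, $\kappa$ is large in terms of $\epsilon$, and $J$ is large in terms of both.

*Upper bound on the optimal gap.* Let $Q=f_*^{\otimes J}$. Condition on $\theta$ with $|\theta|\le\mu-w$. By (S.9),
$$
\log(p/Q)\le\sum_j\log(\varphi_\theta/f_*)(z_j)+J(\bar z-\theta)^2/2 .
$$
Each summand is $2\mu$-Lipschitz and has mean at most $r_*-4\gamma$. By Gaussian concentration, $\log(p/Q)$ exceeds $J(r_*-2\gamma)$ with conditional probability at most $3e^{-c\gamma^2J}$, where $c$ is universal. Also
$$
\Pr(|\theta|>\mu-w)\le2\exp[-J(\mu-w)^2/\{2(\kappa-1)\}].
$$
The sum of these two bounds is at most $\delta$. Apply Lemma S.5(b) with $m=e^{\gamma J}$. Since $m\delta^2\ge e^{\gamma J/2}$, $1/T\le\delta$ and $\mathbb E_Q\log_+(Q/p)=O(J)$, we obtain
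$$
\Delta_T(\widehat q)\le8\delta.\tag{S.10}
$$

*Lower bound away from $f_*$.* Suppose that $J^{-1}\sum_jh^2(\tilde q_j,f_*)\ge4\epsilon$. Since $D_{KL}\ge h^2$,
$$
\frac{K(\mu)+K(-\mu)}2=r_*+\frac1J\sum_jD_{KL}(f_*\|\tilde q_j)\ge r_*+4\epsilon .
$$
By symmetry, we may assume that $K(\mu)\ge r_*+4\epsilon$. Then $K\ge r_*+3\epsilon$ on $[\mu-3w,\mu]$.

Condition on $\theta$ in this interval. By (S.9), the bound $\widehat q_j\le e^\epsilon\tilde q_j$, and Chebyshev's inequality,
$$
\frac1J\log\frac p{\widehat q}\ge K(\theta)-\epsilon-\frac{\mu^2}{2\kappa}-o_P(1)\ge r_*+\epsilon-o_P(1),
$$
uniformly in $\theta$ and $\widehat q$. Hence $p\ge6T\widehat q$ with conditional probability at least $1/2$. Lemma S.5(a) gives
$$
\Delta_T(\widehat q)\ge\frac14\Pr(\mu-3w\le\theta\le\mu)=\exp\Big\{-\frac{J(\mu-3w)^2}{2(\kappa-1)}-o(J)\Big\},
$$
which contradicts (S.10) for large $J$.

Thus $J^{-1}\sum_jh^2(\tilde q_j,f_*)<4\epsilon$ for all large $J$. Finally, $h^2(\widehat q_j,\tilde q_j)\le\|\widehat q_j-\tilde q_j\|_1\le2\epsilon$, so $J^{-1}\sum_jh^2(\widehat q_j,f_*)\le12\epsilon=\varepsilon$. $\square$
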